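# Optimal Reward per Action in Time-varying Gaussian Process Bandits with Query-dependent Evaluation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the time-varying Gaussian process bandit, an agent queries a drifting black-box function. If the evaluation time depends on the query point, each query also decides when all later rewards are collected. Existing guarantees compare the agent with the best point at the times it happened to reach, so they do not measure its total reward. We determine, up to logarithmic factors, the optimal regret against the best sequence of $n$ queries in hindsight. For drift rate $\epsilon$, squared exponential or Matérn ($\nu>2$) kernels in any dimension, and any smooth non-constant evaluation time, it is

$$\sqrt n+n\epsilon^{1/3}+\min\{\epsilon n^2,\ n^{1/3}\epsilon^{-2/3}\}.$$

The last term is absent for constant evaluation time and is not monotone in $\epsilon$. Where $n^{1/3}\epsilon^{-2/3}$ dominates, we identify the exact constant through the maximum of Brownian motion minus a parabola. One algorithm attains these bounds without knowing the space kernel or the evaluation times in advance. We also prove that, over long horizons, every algorithm with small conventional regret loses a constant reward per action.

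## 1 Introduction

Consider an agent that may query a drifting black-box function $n$ times and wants the sum of the values to be large. The standard Bayesian model for this task is the time-varying Gaussian process (GP) bandit [7]. It extends the static model [22] by a time kernel with drift rate $\epsilon$.

Imamura et al. [11] pointed out that the duration of an evaluation often depends on the query point, as the holding period of a bond depends on the bond. They distinguished two goals, *reward per action* and *reward per unit time*, and adopted the first. Their analysis fixes the sequence of evaluation times in advance and compares each query with the best point at the moment when that query finishes.

When the evaluation time depends on the query, however, the agent chooses those moments. It can make many quick evaluations while the objective is high and pass a bad period with a few slow ones. A comparison at the agent's own finishing times gives no credit for this. It has therefore remained open how much reward per action can be obtained, and by which algorithm.

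We answer this question by comparing the agent with the best query sequence in hindsight, where each sequence runs on its own clock. Once this effect is counted, both the optimal strategy and the optimal rate change.

**Related Work:** For constant evaluation time and the squared exponential kernel, Bogunovic et al. [7] bounded the long-run regret per round between $\Omega(\epsilon)$ and $\tilde O(\epsilon^{1/6})$. The upper exponent was improved to $1/5$ by Imamura et al. [11] and to $1/4$ by Mandl and Kekkonen [17]. Bardou and Thiran [3] let the time between queries grow with the size of the dataset. In the static problem, Scarlett [20] obtained nearly matching $\sqrt n$ bounds in one dimension, and Iwazaki [12] proved high-probability $\tilde O(\sqrt n)$ bounds for GP-UCB. All these results concern the conventional regret. Our benchmark is a dynamic form of policy regret [2].

Optimizing a ratio by putting a price on its denominator goes back to Dinkelbach [9]. Online versions for tasks with durations appear in [8, 10, 18]. There the state is drawn independently at each decision, so a duration does not affect which states are seen later. In online knapsack and multi-secretary problems, the gap to the hindsight optimum is logarithmic or bounded under standard assumptions [1, 16]. Here it is polynomial.

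Several techniques below also have antecedents. Our elimination routine follows Scarlett [20], and one lower bound controls information by regret as in [20, 21]. Our stability lemma is a continuous relative of the winner-gap bounds of Beier and Vöcking [4]. The balance between a Brownian gain and a quadratic cost is that of cube-root asymptotics [14].

**Contributions:** Section 3 gives an algorithm that learns the price of an action. Section 4 shows that it is optimal up to logarithmic factors for all long horizons and all small drift rates (Theorem 3), and optimal including the constant in one regime (Theorem 4). To our knowledge, these are the first bounds against the best query sequence for non-constant evaluation time. Theorem 5 shows that small conventional regret is incompatible with optimal long-run reward per action. Theorem 6 settles the second goal of [11], for which the additional term disappears.

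## 2 Background

### 2.1 Problem Setting

Let $\mathcal D=[0,1]^d$, let $f:\mathcal D\times\mathbb R\to\mathbb R$ be the objective, and write $f_\tau=f(\cdot,\tau)$. The evaluation time is a fixed function $t:\mathcal D\to(0,\infty)$.

The clock starts at $\tau_0=0$. In round $i$ the agent picks $x_i\in\mathcal D$, and the clock advances to $\tau_i=\tau_{i-1}+t(x_i)$. The agent then observes $t(x_i)$ and $y_i=f(x_i,\tau_i)+z_i$. The noises $z_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, with $\sigma>0$. The agent may randomize but may not idle.

The total reward and the *policy regret* are

$$S_n=\sum_{i=1}^n f(x_i,\tau_i),\qquad \mathrm{Reg}_n=\mathbb E[S_n^*-S_n],\tag{1}$$

where $S_n^*$ is the maximum of $S_n$ over all sequences in $\mathcal D^n$ for the realized $f$. The *conventional regret* of [11] is

$$R_n=\sum_{i=1}^n\big(\max f_{\tau_i}-f(x_i,\tau_i)\big).$$

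For constant $t$, we have $\mathrm{Reg}_n=\mathbb ER_n$.

Let $\mathcal F_\tau$ be generated by $(f_s)_{s\le\tau}$, all noises, and the agent's randomness. A query sequence is *causal* if each $\tau_i$ is a stopping time and $x_{i+1}$ is $\mathcal F_{\tau_i}$-measurable. Every algorithm produces a causal sequence. So does an agent that sees the entire past of $f$.

### 2.2 Time-varying Gaussian Processes

We make the following assumption throughout.

**Assumption 1.**

(I) The objective is a centered GP with covariance $k_{\rm space}(x,x')e^{-\epsilon|\tau-\tau'|}$, where $0<\epsilon\le1/2$. The space kernel has unit variance and is squared exponential or Matérn with $\nu>2$.

(II) The function $t$ belongs to $C^2(\mathcal D)$, and $0<\underline t\le t\le1$.

The time kernel is that of [7, 11] after reparametrization. The bound $t\le1$ only fixes the unit of time.

The letters $c,C$ denote positive constants that depend only on $d,k_{\rm space},t,\sigma$ and may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of the logarithm of the horizon.

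### 2.3 The Price of an Action

If each action is charged a price $\rho$, querying $x$ earns net reward at rate $(f(x,\tau)-\rho)/t(x)$. For $g\in C(\mathcal D)$, define

$$I_\rho g=\frac{g-\rho}{t},\qquad H_\rho(g)=\max I_\rho g,\qquad \bar H(\rho)=\mathbb EH_\rho(f_0).\tag{2}$$

The function $\bar H$ is convex with slopes in $[-1/\underline t,-1]$. It therefore has a unique root $\rho^*$, which will be the optimal reward per action for slow drift and long horizons. We also allow the symbol $\rho=\varnothing$, meaning no price, with $I_\varnothing g=g$.

Write $\Delta_g(x)=\max g-g(x)$, and let $\Delta_i^\rho$ be this gap for $g=I_\rho f_{\tau_i}$ and $x=x_i$. In particular, $R_n=\sum_i\Delta_i^\varnothing$. The *$\rho$-greedy sequence* chooses $x_i$ to maximize $I_\rho f_{\tau_{i-1}}$, with measurable tie-breaking.

## 3 Algorithms

The Priced Time-Varying algorithm (PTV) has two layers. The inner layer maximizes the score at a given price. The *score* of an observation $y$ at $x$ is $(y-\rho)/t(x)$, or $y$ if $\rho=\varnothing$. It is computed after the evaluation, so $t$ need not be known beforehand.

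Let $G_r=r\mathbb Z^d\cap[0,1]^d$, and let $\chi(u)$ apply $u\mapsto\sin^2(\pi u/2)$ to each coordinate. This change of variables turns boundary maximizers into critical points.

**Algorithm 1 (Zoom).** The input is a price. Set $\beta=\log^2n$, $r=1$, and $A_1=G_1$. Repeat the following *phase $r$* until interrupted.

1. Sweep through $A_r$ in a fixed order $r^{-4}$ times, querying $\chi(u)$ for each $u$. Let $\hat h(u)$ be its average score.
2. Call $u$ a *survivor* if $\hat h(u)\ge\max\hat h-\beta r^2$.
3. Let $A_{r/2}$ consist of the points of $G_{r/2}$ within sup-distance $r$ of a survivor. Halve $r$.

The outer layer restarts Zoom to forget old data, and it updates the price.

**Algorithm 2 (PTV).** The inputs are $n$ and $\epsilon$. Set $W=\lceil\min\{n,\epsilon^{-2/3}\}\rceil$.

1. *Block* $j\ge0$ consists of the queries that start in $[jW,(j+1)W)$. Run a fresh copy of Zoom in each block.
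2. Group consecutive blocks into *epochs*. Epoch $k\ge0$ has $\lceil e^{\sqrt k}/(\epsilon W)\rceil$ blocks.
3. Use the price $\varnothing$ in epoch $0$. In epoch $k\ge1$, use the average $\rho_k$ of the observations $y_i$ from epoch $k-1$.

## 4 Theoretical Analysis

The analysis rests on an identity that converts reward into an integral over clock time. Let

$$\omega_j=\sup_{\tau,\tau'\in[j,j+2]}\|f_\tau-f_{\tau'}\|_\infty,\qquad \mathcal E=\sum_{j=0}^{n-1}\omega_j.$$

**Lemma 1.** For every query sequence, every $\rho\in\mathbb R$, and $0\le i_0<i_1\le n$, with sums over $i_0<i\le i_1$,

$$\sum\big(f(x_i,\tau_i)-\rho\big)=\int_{\tau_{i_0}}^{\tau_{i_1}}H_\rho(f_\tau)\,d\tau-\sum t(x_i)\Delta_i^\rho+O\Big(\sum\omega_{\lfloor\tau_{i-1}\rfloor}\Big).\tag{3}$$

The error is $O(\mathcal E)$, and $\|\mathcal E\|_{L^2}\le Cn\sqrt\epsilon$. The $\rho$-greedy sequence has $\sum_{i\le n}\Delta_i^\rho\le C\mathcal E$. Every causal sequence satisfies

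$$\mathbb ES_n=n\rho^*-\mathbb E\sum_{i\le n}t(x_i)\Delta_i^{\rho^*}+O\Big(n\sqrt\epsilon+\epsilon^{-1}\sqrt{\log(2+\epsilon n)}\Big).\tag{4}$$

The next lemma defines the quantities through which the evaluation time enters the sharp constant.

**Lemma 2.** There are $m\in[1,1/\underline t]$ and $\kappa\ge0$ such that $Q(\delta)=\bar H(\rho^*+\delta)+m\delta$ satisfies $0\le Q(\delta)\le C\delta^2$, and $Q(\delta)/\delta^2\to\kappa/2$ as $\delta\to0$. If $t$ is non-constant, then $\kappa>0$. Moreover,

$$\varsigma^2=2\int_0^\infty\mathrm{Cov}\big(H_{\rho^*}(f_0),H_{\rho^*}(f_{s/\epsilon})\big)\,ds$$

is finite, positive, and independent of $\epsilon$.

Both lemmas are proved in Appendix B. Our main result is the following.

**Theorem 3.** Let $t$ be non-constant, and put

$$\Psi(n,\epsilon)=\sqrt n+n\epsilon^{1/3}+\min\{\epsilon n^2,\ n^{1/3}\epsilon^{-2/3}\}.$$

There are $n_0$ and $\epsilon_0>0$ such that the following hold for all $n\ge n_0$ and $\epsilon\le\epsilon_0$.

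(I) PTV satisfies $\mathrm{Reg}_n\le\Psi(n,\epsilon)\log^Cn$.

(II) Every algorithm satisfies $\mathrm{Reg}_n\ge c\,\Psi(n,\epsilon)$, even if it knows $t$ and the prior.

The proof is in Appendix C. For $\epsilon=n^{-\alpha}$, the theorem gives four regimes.

| Range of $\alpha$ | Optimal exponent of $n$ | Dominant term |
|---|---|---|
| $0<\alpha\le2/3$ | $1-\alpha/3$ | $n\epsilon^{1/3}$ |
| $2/3\le\alpha\le1$ | $(1+2\alpha)/3$ | $n^{1/3}\epsilon^{-2/3}$ |
| $1\le\alpha\le3/2$ | $2-\alpha$ | $\epsilon n^2$ |
| $\alpha\ge3/2$ | $1/2$ | $\sqrt n$ |

Faster drift can thus make the problem easier. The regret is linear at $\epsilon=1/n$, but only $\tilde\Theta(n^{7/9})$ at $\epsilon=n^{-2/3}$.

The first two terms of $\Psi$ are the cost of learning. The third is the cost of not knowing the future, and it can be understood as follows. Put $L=\epsilon n$.

For $L\le1$, the objective moves by about $\sqrt L$ during the run. Hindsight reveals whether the end is better than the beginning. Displacing the queries by $h$ changes the speed of the clock, which gains about $h\sqrt L$ per action and costs about $h^2$. The best net gain is of order $L$ per action.

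For $L\ge1$, the integral in (3) behaves like a Brownian motion in the finishing time. Moving that time by $u/\epsilon$ gains about $\sqrt u/\epsilon$ and costs about $u^2/(L\epsilon)$. The best net gain is of order $L^{1/3}/\epsilon$. This second calculation can be made exact.

**Theorem 4.** Let $t$ be non-constant, let $B$ be a standard two-sided Brownian motion, and put

$$c_*=\frac{(\kappa\varsigma^4)^{1/3}}{m}\ \mathbb E\max_{u\in\mathbb R}\Big(B(u)-\frac{u^2}2\Big).$$

Let $\epsilon=n^{-\alpha}$ with $2/3<\alpha<1$. Then the policy regret of PTV and the infimum of the policy regret over all causal sequences both equal

$$(c_*+o(1))\,n^{1/3}\epsilon^{-2/3}.$$

The expectation in $c_*$ is approximately $0.996$ [13]. In this regime, observing the whole past of $f$ without noise would not improve the leading term.

Next, we show that the conventional regret is in conflict with reward per action.

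**Theorem 5.** Let $t$ be non-constant. There are $L_0,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\epsilon n\ge L_0$, every causal sequence satisfies

$$\mathbb ES_n\le(\rho^*-c)n+\mathbb ER_n.$$

In contrast, PTV satisfies $\mathbb ES_n\ge n\rho^*-\tilde O(n\epsilon^{1/3}+1/\epsilon)$.

Hence an algorithm whose conventional regret per round vanishes falls short of $\rho^*$ by a constant.

Finally, we turn to reward per unit time. Here the agent queries until a deadline $T$ and collects $\sum_{i:\tau_i\le T}f(x_i,\tau_i)$.

**Theorem 6.** For every $t$, all large $T$, and all small $\epsilon$, the optimal expected regret against the supremum of this reward over all query sequences is $\tilde\Theta(\sqrt T+T\epsilon^{1/3})$. It is attained by running Zoom with price $0$ in every block.

For constant $t$, the two goals coincide. The third term of $\Psi$ therefore requires both a non-constant evaluation time and a budget counted in actions. Theorems 4–6 are proved in Appendix D.

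## 5 Conclusion

We determined the optimal policy regret, up to logarithmic factors, for both goals proposed in [11]. Over long horizons, an agent that seeks reward per action should maximize $(f-\rho^*)/t$, and it can learn $\rho^*$ from its own average reward. Our results are theoretical, and their constants depend on the dimension and on $t$. Random evaluation times, unknown $\epsilon$, other time kernels, and the removal of the logarithmic factors are left for future work.

## A Auxiliary Results

We write $|x|$ for the Euclidean norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. On $\mathbb B=C^2(\mathcal D)$, let $\|g\|$ be the largest of the sup norms of $g$, its gradient, and its Hessian in operator norm. Put $F_s=f_{s/\epsilon}$, whose law does not depend on $\epsilon$.

Under Assumption 1, $f_0$ is a Gaussian element of $\mathbb B$. Also, $\nabla f_0(x)$ is a nondegenerate isotropic Gaussian vector independent of $f_0(x)$. We use the Fernique, Cameron–Martin, and support theorems for Gaussian measures [6].

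**Increments.** The process $F$ is a stationary Ornstein–Uhlenbeck process in $\mathbb B$. After a bounded stopping time $s_0$, it has the form $e^{-s}(F_{s_0}+\mathbf B(e^{2s}-1))$, where $\mathbf B$ is an independent $\mathbb B$-valued Brownian motion.

Apply Brownian scaling and Fernique's theorem to the $1/3$-Hölder norm of $\mathbf B$. For a bounded stopping time $\tau^\circ$ and $\lambda=\epsilon M\le1$, this gives

$$\|f_\tau-f_{\tau'}\|\le\big(\lambda\|f_{\tau^\circ}\|+\sqrt\lambda\,Y\big)\Big(\frac{|\tau-\tau'|}M\Big)^{1/3},\qquad\tau,\tau'\in[\tau^\circ,\tau^\circ+M].\tag{5}$$

Here $Y\ge0$ is independent of $\mathcal F_{\tau^\circ}$ and $\|Y\|_{\psi_2}\le C$. In particular, $\mathbb E\sup_{0\le s\le L}\|F_s\|\le C\sqrt{\log(2+L)}$.

**Support.** The reproducing kernel Hilbert space $\mathcal H$ of $k_{\rm space}$ is dense in $\mathbb B$. Indeed, suppose that $\Lambda\in\mathbb B^*$ annihilates $\mathcal H$. Then

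$$0=\mathbb E\Lambda(f_0)^2=\int|\Lambda(e^{i\omega\cdot x})|^2S(\omega)\,d\omega,$$

where the spectral density $S$ is positive. So $\Lambda$ vanishes on all exponentials, whose span is dense.

The Cameron–Martin space of $(F_s)_{0\le s\le L}$ contains the constant paths with values in $\mathcal H$. Hence

$$\Pr\Big(\sup_{0\le s\le L}\|F_s-g\|\le\delta\Big)>0\qquad\text{for all }g\in\mathbb B,\ \delta>0,\ L<\infty.\tag{6}$$

**Lemma 7.** Let $0<\delta\le1$, let $V:\mathbb B\to\mathbb R$ be measurable, and put $\Sigma=\delta\sum_{j=1}^NV(F_{j\delta})$.

(I) If $\mathbb EV(F_0)=0$, then $\|\Sigma\|_{\psi_2}\le C\sqrt{N\delta}\,\|V(F_0)\|_{\psi_2}$. For continuous $V$, the same holds for $\int_0^UV(F_s)\,ds$, with $U$ in place of $N\delta$.

(II) If $0\le V\le1$, then $\Pr(\Sigma\ge4N\delta\,\mathbb EV(F_0)+3y)\le e^{-y}$.

*Proof.* Nelson's theorem [19] says that the transition operator $P_s$ of $F$ is a contraction from $L^p$ to $L^q$ when $e^{-2s}\le(p-1)/(q-1)$. For $s\ge2$, this holds with $p=4/3$ and $q=4$. Multiplication by $\varphi$ maps $L^4$ to $L^{4/3}$ with norm at most $\|\varphi\|_{L^2}$. Alternating these operators shows that

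$$\mathbb E\prod_{j=1}^{N'}\varphi(F_{s_j})\le\|\varphi(F_0)\|_{L^2}^{N'}$$

whenever the times $s_j$ are at least $2$ apart.

Split the indices into $K=\lceil2/\delta\rceil\le3/\delta$ residue classes, of sizes $N_r$.

For (I), take $\varphi=e^{\lambda V}$. The sum over class $r$ has sub-Gaussian norm at most $C\sqrt{N_r}\|V(F_0)\|_{\psi_2}$, and $\sum_r\sqrt{N_r}\le\sqrt{KN}$. The integral version follows from Riemann sums and Fatou's lemma.

For (II), take $\varphi=e^V$, for which $\|\varphi\|_{L^2}\le e^{4\mathbb EV}$. Jensen's inequality over the classes gives $\mathbb E\exp\big((\Sigma/\delta-4N\mathbb EV)/K\big)\le1$. Now apply Markov's inequality. ∎

Next, we measure the sensitivity of a maximum to perturbations. Define

$$\Omega_g(\eta)=\max_{x,x'}\{\eta|x-x'|-\Delta_g(x)-\Delta_g(x')\}.$$

This function of $\eta\ge0$ is nondecreasing and $\sqrt d$-Lipschitz, and it vanishes at $0$. If $x^\circ$ maximizes $g$ and $h$ is $\eta$-Lipschitz, then

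$$|h(x)-h(x^\circ)|\le\eta|x-x^\circ|\le\tfrac12\big(\Delta_g(x)+\Omega_g(2\eta)\big).\tag{7}$$

It follows that $\Delta_{g+h}(x^\circ)\le\Omega_g(2\eta)/2$, and hence

$$\tfrac12\Delta_g-\tfrac12\Omega_g(2\eta)\le\Delta_{g+h}\le\tfrac32\Delta_g+\Omega_g(2\eta).\tag{8}$$

These inequalities are deterministic, so $h$ may depend on $g$ and on the data.

**Lemma 8.** For $g=I_\rho f_0$, we have $\mathbb E\Omega_g(\eta)\le C\eta^2$, uniformly in $\eta\ge0$ and $\rho\in\mathbb R\cup\{\varnothing\}$.

*Proof.* We may assume $\eta\le1$. Let $w=t$ for real $\rho$, and $w=1$ otherwise. By density, choose $\phi_j\in\mathcal H$ such that $\psi_j=\phi_j/w$ differs from the $j$-th coordinate by a $1/(2\sqrt d)$-Lipschitz function. Then $|x-x'|\le2\sqrt d\max_j|\psi_j(x)-\psi_j(x')|$. With $s=2\sqrt d\,\eta$, we obtain

$$\Omega_g(\eta)\le\sum_{j=1}^d\big[\max(g+s\psi_j)+\max(g-s\psi_j)-2\max g\big],$$

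because every summand is nonnegative.

Note that $g\pm s\psi_j=I_\rho(f_0\pm s\phi_j)$. Put $b=s^2\|\phi_j\|_{\mathcal H}^2$. By the Cameron–Martin formula, the $j$-th summand has mean

$$2\,\mathbb E\big[(\max g)\big(e^{-b/2}\cosh\xi-1\big)\big]$$

for a variable $\xi\sim\mathcal N(0,b)$. The second factor has mean zero and variance $\cosh b-1\le C\eta^4$. The first differs from a deterministic number by at most $\|f_0\|_\infty/\underline t$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Peaks.** Fix an interior point $x_0$ and $\gamma\in(0,1)$ such that the closed $\gamma$-ball around $x_0$ lies in the interior of $\mathcal D$. If $t$ is non-constant, choose them so that $|\nabla t|\ge c$ on this ball. Put $p(x)=-|x-x_0|^2$, and call $g$ a *peak* if $\|g-p\|\le\gamma$.

The Hessian of a peak has eigenvalues in $[-3,-1]$. Its maximizer $x^*(g)$ lies in the $\gamma$-ball and is a critical point. Therefore, if $g$ and $g+h$ are peaks,

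$$\Delta_g(x)\ge\tfrac12|x-x^*(g)|^2,\tag{9}$$

$$\tfrac13|\nabla h(x^*(g))|\le|x^*(g+h)-x^*(g)|\le|\nabla h(x^*(g))|.\tag{10}$$

## B Proof of Lemmas 1 and 2

*Proof of Lemma 1.* For $j=\lfloor\tau_{i-1}\rfloor$, the interval $[\tau_{i-1},\tau_i]$ lies in $[j,j+2]$. Thus every functional $V$ that is $C$-Lipschitz in the sup norm satisfies

$$t(x_i)V(f_{\tau_i})=\int_{\tau_{i-1}}^{\tau_i}V(f_\tau)\,d\tau+O(\omega_j).\tag{11}$$

Since $f(x_i,\tau_i)-\rho=t(x_i)\big(H_\rho(f_{\tau_i})-\Delta_i^\rho\big)$, this proves (3). Each $j\le n-1$ occurs at most $1+1/\underline t$ times, and (5) gives $\|\omega_j\|_{L^2}\le C\sqrt\epsilon$. For the greedy sequence, $\Delta_i^\rho\le2\omega_j/\underline t$.

For (4), couple two copies of $F$ through the same Brownian motion, one started at $g$ and one stationary. Since $\bar H(\rho^*)=0$, this gives $|P_sH_{\rho^*}(g)|\le Ce^{-s}(1+\|g\|_\infty)$. Hence $\Phi=\int_0^\infty P_sH_{\rho^*}\,ds$ is Lipschitz, and

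$$\Phi(F_s)+\int_0^sH_{\rho^*}(F_r)\,dr$$

is a continuous martingale with mean zero. Stopping it at $\epsilon\tau_n\le\epsilon n$ yields

$$\Big|\mathbb E\int_0^{\tau_n}H_{\rho^*}(f_\tau)\,d\tau\Big|\le\frac C\epsilon\Big(1+\mathbb E\sup_{0\le s\le\epsilon n}\|F_s\|\Big).$$

Together with (3), this proves (4). ∎

*Proof of Lemma 2.* Let $g=I_{\rho^*}f_0$, and let $x^\circ$ be a measurable maximizer of $g$. For $h\in\mathbb B$ and $\delta\ne0$, put

$$q_\delta(h)=\delta^{-2}\,\mathbb E\big[\max(g+\delta h)-\max g-\delta h(x^\circ)\big]=\delta^{-2}\,\mathbb E\Delta_{g+\delta h}(x^\circ).$$

This is convex in $h$. By (8) and Lemma 8, $0\le q_\delta(h)\le C\|h\|^2$. The functions $q_\delta$ are therefore Lipschitz on bounded sets, uniformly in $\delta$.

If $th\in\mathcal H$, the Cameron–Martin formula shows that $\delta\mapsto\mathbb E\max(g+\delta h)$ is smooth. Since $q_\delta(h)$ is bounded, it then converges as $\delta\to0$. Such $h$ are dense in $\mathbb B$, so convergence holds for every $h$. Taking $h=-1/t$ gives the claims on $Q$, with $m=\mathbb E[1/t(x^\circ)]$.

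Suppose that $t$ is non-constant. By (6), the event $\|g-p\|\le\gamma/2$ has positive probability. On it, (9) and (10) give $\Delta_{g-\delta/t}(x^\circ)\ge c\delta^2$ for small $\delta$. Hence $\kappa>0$.

By reversibility, the covariance in $\varsigma^2$ equals $\|P_{s/2}H_{\rho^*}\|_{L^2}^2$. It is nonnegative and at most $Ce^{-s}$. It is positive near $s=0$, because $H_{\rho^*}(f_0)$ is not almost surely constant by (6). ∎

## C Proof of Theorem 3

Throughout, $L=\epsilon n$. The third term of $\Psi$ equals $\min\{L^2,L^{1/3}\}/\epsilon$.

### C.1 The Best Sequence in Hindsight

First, we evaluate the benchmark for long horizons.

**Lemma 9.** If $L\ge1$, then

$$\mathbb ES_n^*\le n\rho^*+CL^{1/3}/\epsilon+Cn\sqrt\epsilon.$$

If $t$ is non-constant, $L\to\infty$, and $L^{2/3}\sqrt\epsilon\to0$, then

$$\mathbb ES_n^*=n\rho^*+(c_*+o(1))L^{1/3}/\epsilon.$$

*Proof.* **Step 1: rescaling.** Put

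$$Z_T(\rho)=\int_0^T\big(H_\rho(F_s)-\bar H(\rho)\big)ds,\qquad Z_T=Z_T(\rho^*),\qquad T_0=L/m,$$

and let $B_L(u)=L^{-1/3}(Z_{T_0+uL^{2/3}}-Z_{T_0})$. To a query sequence, associate

$$T=\epsilon\tau_n,\qquad u=L^{-2/3}(T-T_0),\qquad X=L^{-1/3}(\epsilon S_n-\rho^*L-Z_{T_0}).$$

Then $T\le L$ and $|u|\le L^{1/3}$. Write $X^*$ for the value of $X$ at the best sequence. Since $\mathbb EZ_{T_0}=0$,

$$\mathbb ES_n^*=n\rho^*+\epsilon^{-1}L^{1/3}\,\mathbb EX^*.$$

Let $\Xi$ be the maximum of $|Z_T(\rho^*+\delta)-Z_T|/|\delta|$ over integers $T\in[0,L]$ and nonzero $\delta\in L^{-1}\mathbb Z\cap[-1,1]$. As $|H_{\rho^*+\delta}-H_{\rho^*}|\le|\delta|/\underline t$, Lemma 7 gives $\|\Xi\|_{L^4}\le C\sqrt{L\log(2L)}$. Rounding $T$ and $\delta$ toward zero shows that

$$|Z_T(\rho^*+\delta)-Z_T|\le|\delta|\Xi+C\qquad(0\le T\le L,\ |\delta|\le1).$$

Define

$$\xi=L^{-2/3}\Xi,\qquad\zeta=CL^{-1/3}(1+\epsilon\mathcal E),\qquad Q_L(v)=L^{2/3}Q(vL^{-1/3}).$$

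Apply (3) with $\rho=\rho^*+vL^{-1/3}$, where $|v|\le L^{1/3}$. Every sequence satisfies

$$X\le B_L(u)-muv+\tfrac TLQ_L(v)+|v|\xi+\zeta.\tag{12}$$

The greedy sequence for this price also satisfies

$$X\ge B_L(u)-muv+\tfrac TLQ_L(v)-|v|\xi-\zeta.\tag{13}$$

**Step 2: a uniform bound.** Lemma 7 gives $\|B_L(u)-B_L(u')\|_{\psi_2}\le C\sqrt{|u-u'|}$. By Dudley's inequality [23, Section 8.1], $\sup_{|u|\le R}|B_L(u)|$ has sub-Gaussian norm at most $C\sqrt R$. Summing tail probabilities over dyadic $R$ shows that $\Theta=\sup_u(|B_L(u)|-|u|)$ is bounded in $L^2$, uniformly in $L$.

In (12), take $v$ to be a small constant multiple of $u$, and use $Q_L(v)\le Cv^2$. This gives

$$X\le\Theta+|u|-cu^2+C\xi^2+\zeta.\tag{14}$$

Thus $\mathbb EX^*\le C+CL^{2/3}\sqrt\epsilon$, which is the first claim.

**Step 3: finishing times of greedy sequences.** Now assume the hypotheses of the second claim. Then $\xi\to0$ in $L^4$, $\zeta\to0$ in $L^2$, and $Q_L(v)\to\kappa v^2/2$ locally uniformly.

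Fix $v$, and let $u_v$ be the value of $u$ for its greedy sequence. Comparing (13) at $v$ with (12) at $v'$ gives

$$mu_v(v'-v)\le\tfrac TL\big(Q_L(v')-Q_L(v)\big)+(|v|+|v'|)\xi+2\zeta.$$

The choices $v'=v\pm1$ give $|u_v|\le C_v(1+\xi+\zeta)$. Hence $T/L\to1/m$ in probability. The choices $v'=v\pm s$, with $s>0$ arbitrarily small, then give $u_v\to\kappa v/m^2$ in probability.

The increment bound in Step 2 makes $B_L$ tight in $C([-R,R])$ for every $R$. Applying (13) to finite nets of values of $v$, we obtain

$$X^*\ge M_{L,R}-o_P(1),\qquad M_{L,R}:=\max_{|u|\le R}\Big(B_L(u)-\frac{m^3u^2}{2\kappa}\Big).$$

The case $v=0$ also gives $X^*\ge-\Theta-C(1+\xi+\zeta)$. Together with (14), this shows that $X^*$ is bounded in $L^2$ and that the value of $u$ for the best sequence is tight.

**Step 4: the limit.** When the best sequence has $|u|\le R$, inequality (12) with $v=m^2u/\kappa$ gives $X^*\le M_{L,R}+o_P(1)$.

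We use Bhattacharya's theorem [5]. For a stationary ergodic Markov process $F$ and a function $V$ in the range of its $L^2$ generator, $N^{-1/2}\int_0^{Nu}V(F_s)\,ds$ converges weakly to Brownian motion with variance parameter $2\int_0^\infty\mathrm{Cov}(V(F_0),V(F_s))\,ds$. The function $H_{\rho^*}$ is the image of $-\Phi$ under the generator. By stationarity, $B_L$ therefore converges weakly to $\varsigma B$ on compact intervals.

Letting $R\to\infty$, we conclude that $X^*$ converges in distribution to

$$\max_u\Big(\varsigma B(u)-\frac{m^3u^2}{2\kappa}\Big).$$

By Brownian scaling, this has mean $c_*$. Boundedness in $L^2$ gives $\mathbb EX^*\to c_*$. ∎

For short horizons, we compare the two notions of regret directly.

**Lemma 10.** If $L\le1$, every algorithm satisfies

$$\tfrac13\mathbb ER_n-C(\epsilon n^2+n\sqrt\epsilon)\le\mathrm{Reg}_n\le3\,\mathbb ER_n+C(\epsilon n^2+n\sqrt\epsilon).$$

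*Proof.* Let $x^\circ$ maximize $f_0$. Put $t^\circ=t(x^\circ)$, $\eta=\sup_{0\le\tau\le n}\|f_\tau-f_0\|$, and $\psi(\tau)=f(x^\circ,\tau)-f(x^\circ,0)$. For any sequence, let $\Gamma=\sum_i\Delta_{f_0}(x_i)$ and $v=\sum_i|x_i-x^\circ|$. Then

$$S_n=n\max f_0-\Gamma+\sum_i\psi(\tau_i)+O(\eta v).$$

We have $|\psi|\le\eta$ and $\sum_i|t(x_i)-t^\circ|\le Cv$. By (11),

$$t^\circ\sum_i\psi(\tau_i)=\int_0^{\tau_n}\psi+O(\eta v+\mathcal E)=\int_0^{nt^\circ}\psi+O(\eta v+\mathcal E).$$

So there are a random variable $A$, the same for all sequences, and a constant $C_1\ge1$ such that

$$|S_n-A+\Gamma|\le C_1\eta v+C\mathcal E\le\tfrac12\Gamma+\tfrac n2\Omega+C\mathcal E,\qquad\Omega=\Omega_{f_0}(2C_1\eta).$$

The second inequality is (7). Applying the display to the best sequence and to the constant sequence $x^\circ$ gives $|S_n^*-A|\le C(n\Omega+\mathcal E)$. By (8), $\frac12\Gamma-\frac n2\Omega\le R_n\le\frac32\Gamma+n\Omega$. Therefore

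$$\tfrac13R_n-C(n\Omega+\mathcal E)\le S_n^*-S_n\le3R_n+C(n\Omega+\mathcal E).$$

Finally, (5) gives $\eta\le L\|f_0\|+\sqrt L\,Y$, with $Y$ independent of $f_0$. Lemma 8 and the Lipschitz property of $\Omega_{f_0}$ imply $\mathbb E\Omega\le CL$. ∎

### C.2 Upper Bound

Put $\ell=\log n$ and $a=W^{-1/2}$. Then $a\le n^{-1/2}+\epsilon^{1/3}$, $\epsilon W\le Ca$, and $\sqrt\epsilon\le Ca$.

Let $\mathcal G$ be the event that

$$\|f_\tau\|\le\ell,\qquad\|f_\tau-f_{\tau'}\|\le\ell\sqrt{\epsilon(1+|\tau-\tau'|)},\qquad\Big|\sum_{i\in P}z_i\Big|\le\ell\sqrt{|P|}$$

for all $\tau,\tau'\in[0,n+1]$ and all arithmetic progressions $P\subset\{1,\dots,n\}$. Use (5) and a union bound over progressions and intervals with integer endpoints. This shows that $\mathcal G$ fails with probability at most $n^Ce^{-c\ell^2}$. By Cauchy–Schwarz, events of such probability contribute $o(1)$ to the expectations below.

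First, we bound the loss in one block.

**Lemma 11.** Let $\rho=\varnothing$ or $|\rho|\le3\ell$. There is a measurable $\Lambda_\rho:\mathbb B\to[0,1]$ with $\mathbb E\Lambda_\rho(f_0)\le\ell^Ca$ and the following property. Suppose that block $j$ uses a price $\rho'$, where $|\rho'-\rho|\le1/n$ or $\rho'=\rho=\varnothing$. Then, on $\mathcal G$,

$$\sum_{i\in\text{block }j}\Delta_i^{\rho'}\le\ell^CW\Lambda_\rho(f_{jW}).$$

*Proof.* Put $g=I_\rho f_{jW}$. Throughout the block, $I_{\rho'}f_\tau-g$ is $\eta$-Lipschitz with $\eta=C\ell\sqrt a$. Let $\Omega=\Omega_g(2\eta)$, and let $x^\circ=\chi(u^\circ)$ maximize $g$, with $u^\circ\in[0,1]^d$.

The function $D(u)=\Delta_g(\chi(u))$ is nonnegative and $C^2$ on all of $\mathbb R^d$. Its Hessian has norm at most $K=C\ell$. Taylor's formula therefore gives

$$|\nabla D|^2\le2KD,\qquad D(u')\le2D(u)+K|u'-u|^2.\tag{15}$$

**Step 1: estimation.** The block has at most $CW$ queries. If phase $r$ is completed, then $|A_r|\le CWr^4$. During one sweep, $f$ thus changes by at most $C\ell\sqrt{\epsilon Wr^4}\le C\ell r^2$. The queries at one point form an arithmetic progression, so their average noise is at most $\ell r^2$ in absolute value. Hence

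$$\hat h(u)=(g+h_r)(\chi(u))+O(\ell r^2),$$

where $h_r$ is the average of $I_{\rho'}f_\tau-g$ over the starting times of the sweeps. The function $h_r$ is $\eta$-Lipschitz.

Call $r$ *coarse* if $r^2\ge\Omega+a$. For a completed coarse phase, (7) gives, with $b=(g+h_r)(x^\circ)$,

$$b-\tfrac32D(u)-C\ell r^2\le\hat h(u)\le b-\tfrac12D(u)+C\ell r^2.\tag{16}$$

**Step 2: elimination.** Let $u_r$ be a nearest point of $G_r$ to $u^\circ$. Then $D(u_r)\le Kdr^2$. Recall that $\beta=\ell^2$ and that $n$ is large.

If $u_r\in A_r$, then (16) shows that $u_r$ survives and that every survivor has $D\le4\beta r^2$. In particular, $u_{r/2}\in A_{r/2}$. By induction, these conclusions hold in every completed coarse phase.

Every point queried after such a phase lies within sup-distance $2r$ of one of its survivors. By (15), it has $D\le9\beta r^2$. We also have $D\le C\ell$ everywhere. Consequently, the points of a coarse phase $r$ have $D\le36\beta r^2$, and the points of all other phases have $D\le36\beta(\Omega+a)$.

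Let $N_r=|\{u\in G_r:D(u)\le36\beta r^2\}|$. By (8), $\Delta_i^{\rho'}\le\frac32\Delta_g(x_i)+\Omega$. Summing over the block gives

$$\sum_i\Delta_i^{\rho'}\le C\beta W\Big(a+\Omega+\frac1W\sum_{r^2\ge a}N_rr^{-2}\Big),$$

where the last sum is over dyadic $r\le1$. The left side is also at most $C\ell W$. Define $\Lambda_\rho(f_{jW})$ as the minimum of $1$ and the expression in parentheses if $\|f_{jW}\|\le\ell$, and as $0$ otherwise.

**Step 3: expectation.** Lemma 8 gives $\mathbb E\Omega\le C\ell^2a$. Suppose that $\|f_{jW}\|\le\ell$ and that $u$ is counted by $N_r$. By (15), every coordinate $k$ satisfies

$$|\partial_kg(\chi(u))|\,|\sin\pi u^{(k)}|\le C\ell^{3/2}r.$$

Given $f_{jW}(\chi(u))$, the partial derivatives of $g$ at $\chi(u)$ are independent Gaussian variables with variances bounded below. Hence

$$\mathbb E\big[N_r\mathbf 1\{\|f_{jW}\|\le\ell\}\big]\le\sum_{u\in G_r}\prod_{k=1}^d\min\Big\{1,\frac{C\ell^{3/2}r}{|\sin\pi u^{(k)}|}\Big\}\le\big(2+C\ell^{3/2}\log(2/r)\big)^d.$$

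For $r^2\ge a$, this is at most $\ell^C$. Since $\sum_{r^2\ge a}r^{-2}\le2/a=2Wa$, the claim follows. ∎

Next, we show that the prices converge quickly enough.

**Lemma 12.** If $L\ge1$, PTV satisfies $\mathbb ES_n\ge n\rho^*-\tilde O(n\epsilon^{1/3}+1/\epsilon)$.

*Proof.* Here $a\le\epsilon^{1/3}$. Let $J_k$ be the clock interval of epoch $k$, and put $U_k=\epsilon|J_k|$, so that $U_k\asymp e^{\sqrt k}$. At most $C\ell^2$ epochs start before time $n$, and their total length is at most $Cn$.

Let $\Pi=(n^{-1}\mathbb Z\cap[-3\ell,3\ell])\cup\{\rho^*\}$. By Lemma 7, outside an event of probability $n^Ce^{-c\ell^2}$, all these epochs and all $\rho\in\Pi$ satisfy

$$\Big|\frac1{|J_k|}\int_{J_k}H_\rho(f_\tau)\,d\tau-\bar H(\rho)\Big|\le\frac\ell{\sqrt{U_k}},\qquad W\sum_{jW\in J_k}\Lambda_\rho(f_{jW})\le\ell^C\Big(a|J_k|+\frac1\epsilon\Big).$$

We work on the intersection of this event with $\mathcal G$. There $|\rho_k|\le2\ell$, so $\rho_k$ is within $1/n$ of $\Pi$. Lemma 11 gives, for $k\ge1$,

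$$\sum_{i\in\text{epoch }k}\Delta_i^{\rho_k}\le\ell^C\big(a|J_k|+1/\epsilon\big).\tag{17}$$

Suppose that epoch $k$ is followed by further queries, and let $n_k\asymp|J_k|$ be its number of queries. Apply (3) to this epoch, once with price $\rho_k$ and once with price $\rho^*$. After division by $|J_k|$, the noise, the end effects, and the error in (3) are all $O(\ell\sqrt\epsilon)$. With $b_k=\ell^C(a+U_k^{-1/2})$, we obtain

$$\frac{n_k}{|J_k|}(\rho_{k+1}-\rho_k)\ge\bar H(\rho_k)-b_k\quad(k\ge1),$$

$$\frac{n_k}{|J_k|}(\rho_{k+1}-\rho^*)\le b_k\quad(k\ge0).$$

Put $\delta_k=\rho^*-\rho_k$. The second inequality gives $\delta_{k+1}\ge-Cb_k$. If $\delta_k\ge0$, then $\bar H(\rho_k)\ge\delta_k$, and the first inequality gives $\delta_{k+1}\le(1-c)\delta_k+Cb_k$. If $\delta_k<0$, then $|\delta_k|\le Cb_{k-1}$, and it gives $\delta_{k+1}\le Cb_k$. In all cases,

$$|\delta_{k+1}|\le(1-c)|\delta_k|+Cb_k.$$

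We have $|\delta_1|\le Cb_0$, and $b_j\le Ce^{\sqrt{k-j}}b_k$ for $j\le k$. Therefore $|\delta_k|\le Cb_k$.

Now consider block $j$ of an epoch $k\ge1$, and put $g=I_{\rho^*}f_{jW}$. Both $I_{\rho_k}f_{\tau_i}-g$ and $I_{\rho^*}f_{\tau_i}-g$ are Lipschitz with the deterministic constant $\eta_k=C(\ell\sqrt a+b_k)$. Using (8) twice gives

$$\Delta_i^{\rho^*}\le3\Delta_i^{\rho_k}+3\Omega_g(2\eta_k).$$

By Lemma 8, $\mathbb E\Omega_g(2\eta_k)\le\ell^C(a+1/U_k)$. Sum over blocks and epochs, use (17), and bound the contribution of epoch $0$ by $C\ell/\epsilon$. This yields

$$\mathbb E\sum_{i\le n}\Delta_i^{\rho^*}\le\ell^C(na+1/\epsilon).$$

The lemma follows from (4). ∎

*Proof of Theorem 3 (I).* If $L\le1$, all queries belong to epoch $0$. There are at most $2n/W$ blocks, so Lemma 11 gives $\mathbb ER_n\le\ell^Cna$. Now apply Lemma 10. If $L\ge1$, combine Lemmas 9 and 12. ∎

### C.3 Lower Bound

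First, we bound the cost of learning. The argument uses fixed intervals of clock time, because the agent controls the times $\tau_i$.

**Lemma 13.** Let $\rho\in\{\varnothing,0,\rho^*\}$. For all large $T$ and small $\epsilon$, every algorithm that keeps querying until time $T$ satisfies

$$\mathbb E\sum_{i:\tau_i\le T}\Delta_i^\rho\ge c\big(\sqrt T+T\epsilon^{1/3}\big).$$

*Proof.* Let $M=\min\{T,\epsilon^{-2/3}\}$, and consider $s\in\{0,2M,4M,\dots\}$ with $s+M\le T$. There are at least $T/(3M)$ such values. It suffices to show that the queries finishing in $(s-M,s+M]$ have expected total gap at least $c\sqrt M$.

Put $\eta=M^{-1/4}$, $s'=s-\eta^2/\epsilon$, and $J=(s',s+M]$. Either $s'=s-M$, or $s=0$ and $s'\le-M$. So exactly the queries in question finish in $J$. There are at most $CM$ of them, and at least $\lfloor M\rfloor$ finish after $s$. Also, $\epsilon|J|\le2\eta^2$.

By (6), the event $\|I_\rho f_{s'}-p\|\le\gamma/2$ has probability at least $c$. Condition on a path $(f_\tau)_{\tau\le s'}$ in this event, and put $x^\circ=x^*(I_\rho f_{s'})$.

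Let $\theta$ be $\partial_1(f_s-e^{-\eta^2}f_{s'})(x^\circ)$, normalized to be standard Gaussian. Regression on $\theta$ gives

$$f(x,\tau)=\tilde f(x,\tau)+\theta\,b(\tau)\phi(x),\qquad\phi(x)=\frac{\mathrm{Cov}(f_0(x),\partial_1f_0(x^\circ))}{\sqrt{\mathrm{Var}\,\partial_1f_0(x^\circ)}}.$$

Here $\tilde f$ is independent of $\theta$, and the moments defining $\phi$ are taken under the prior with $x^\circ$ fixed. The time factor satisfies $b=0$ before $s'$, $0\le b\le\sqrt2\eta$, and

$$b(\tau)=e^{-\epsilon(\tau-s)}\sqrt{1-e^{-2\eta^2}}\ge c\eta\qquad(s\le\tau\le s+M).$$

Moreover, $\phi(x^\circ)=0$, $\partial_1\phi(x^\circ)\ge c$, and $\|\phi\|\le C$.

By (5), with probability at least $1/2$ we have $\sup_{\tau\in J}\|\tilde f_\tau-f_{s'}\|\le C\eta$. Fix such an $\tilde f$. For large $M$, $\theta\in[0,2]$, and $\tau\in J$, the function $I_\rho f_\tau$ is a peak. Call its maximizer $x_\tau^\theta$. By (10), $|x_\tau^\theta-x^\circ|\le C\eta$, and

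$$|x_\tau^{\theta+1}-x_\tau^\theta|\ge c\eta\qquad(0\le\theta\le1,\ s\le\tau\le s+M).$$

Let $X_\theta=\sum_{\tau_i\in J}|x_i-x_{\tau_i}^\theta|^2$. For $\theta\in[0,1]$, every history satisfies $X_\theta+X_{\theta+1}\ge2c_1\sqrt M$ with a constant $c_1>0$.

Let $P_\theta$ be the law of the history up to time $s+M$. The chain rule for relative entropy and the bound $|\phi(x)|\le C|x-x^\circ|$ give

$$\mathrm{KL}(P_\theta\|P_{\theta+1})=\frac1{2\sigma^2}\mathbb E_\theta\sum_{\tau_i\in J}b(\tau_i)^2\phi(x_i)^2\le C\Big(\frac{\mathbb E_\theta X_\theta}{\sqrt M}+1\Big).$$

So either $\mathbb E_\theta X_\theta\ge\sqrt M$, or the divergence is at most $C$. In the latter case, apply the Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [15, Theorem 14.2] to $A=\{X_\theta\ge c_1\sqrt M\}$. In both cases,

$$\mathbb E_\theta X_\theta+\mathbb E_{\theta+1}X_{\theta+1}\ge c\sqrt M.$$

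Integrate over $\theta\in[0,1]$. The Gaussian density is bounded below on $[0,2]$, and (9) bounds the total gap below by $X_\theta/2$. ∎

Next, we bound the cost of not knowing the future over a short run.

**Lemma 14.** Let $t$ be non-constant. There are $\gamma',\lambda_0>0$ such that, if $\epsilon N\le\lambda_0$, every causal sequence satisfies

$$\mathbb E[S_N^*-S_N\mid\mathcal F_0]\ge c\,\epsilon N^2-CN\sqrt\epsilon\qquad\text{on }\{\|f_0-tp\|\le\gamma'\}.$$

*Proof.* We may assume $N\ge2/\underline t$, since otherwise the right side can be made negative. Condition on $\mathcal F_0$, and put $\eta=\sqrt{\epsilon N}$.

Let $\rho^\circ=\max f_0$, so that $|\rho^\circ|\le\gamma'$. For small $\gamma'$, the function $I_{\rho^\circ}f_0$ is a peak with maximum zero. Its maximizer $x^\circ$ also maximizes $f_0$, and (9) gives $\Delta_{f_0}(x)\ge c|x-x^\circ|^2$.

We compare the given sequence with the greedy sequence for a price chosen in hindsight:

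$$T=Nt(x^\circ),\qquad\rho=\max f_T.$$

By (5), there is an event $\mathcal A$ of probability at least $3/4$ on which

$$\|f_\tau-f_{\tau'}\|\le C\eta(|\tau-\tau'|/N)^{1/3}\qquad(0\le\tau,\tau'\le N).$$

On $\mathcal A$, we have $|\rho-\rho^\circ|\le C\eta$. For small $\gamma'$ and $\lambda_0$, each $I_\rho f_\tau$ is then a peak, and its maximizer $x_\rho(\tau)$ lies within $C\eta$ of $x^\circ$. Put

$$b^2=\frac1N\sum_{i\le N}|x_i-x_\rho(\tau_i)|^2.$$

The given sequence finishes within $CN(b+\eta)$ of $T$. The $\rho$-greedy sequence finishes within $CN\eta$ of $T$. Since $H_\rho(f_T)=0$, we have $|H_\rho(f_\tau)|\le C\eta(|\tau-T|/N)^{1/3}$. Applying (3) to both sequences and using (9) gives, on $\mathcal A$,

$$S_N^*-S_N\ge cNb^2-CN\eta(b+\eta)^{4/3}-C\mathcal E.\tag{18}$$

Here $\mathcal E$ is taken with $N$ in place of $n$, and its conditional mean is at most $CN\sqrt\epsilon$.

It remains to show that $b$ is often of order at least $\eta$. Let $N_1=\lfloor\underline tN/2\rfloor\ge cN$. The first $N_1$ queries finish by time $T/2$. For a constant $c_1>0$, let $\mathcal P$ be the set of prices $\rho'$ for which all $I_{\rho'}f_{\tau_i}$ with $i\le N_1$ are peaks and

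$$\sum_{i\le N_1}|x_i-x_{\rho'}(\tau_i)|^2\le c_1^2\eta^2N.$$

This set is determined by $\mathcal F_{T/2}$. For $\rho',\rho''\in\mathcal P$, inequality (10) gives $|x_{\rho'}(\tau_i)-x_{\rho''}(\tau_i)|\ge c|\rho'-\rho''|$. Hence $\mathcal P$ has diameter at most $Cc_1\eta$.

On $\mathcal A\cap\{b\le c_1\eta\}$, we have $\rho\in\mathcal P$. On $\mathcal A$, we also have

$$0\le\rho-f(x^\circ,T)\le\max_x\big(C\eta|x-x^\circ|-c|x-x^\circ|^2\big)\le C\eta^2.$$

Given $\mathcal F_{T/2}$, the variable $f(x^\circ,T)$ is Gaussian with variance $1-e^{-\epsilon T}\ge c\eta^2$. Therefore

$$\Pr(\mathcal A,\ b\le c_1\eta)\le C(c_1+\eta)\le1/4$$

for small $c_1$ and $\lambda_0$.

With probability at least $1/2$, the event $\mathcal A$ thus holds and $b>c_1\eta$. In that case,

$$\eta(b+\eta)^{4/3}\le\eta^{1/3}(1+1/c_1)^2b^2.$$

After decreasing $\lambda_0$, inequality (18) gives $S_N^*-S_N\ge cN\eta^2-C\mathcal E$ on this event. Since $S_N^*-S_N\ge0$ always, the lemma follows. ∎

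*Proof of Theorem 3 (II).* Since $\tau_n\ge\underline tn$, Lemma 13 applies with $T=\underline tn$. We distinguish three cases, using a small constant $c_2\le1$ and a large constant $L_0$. In the first and third, we use the identity $n\epsilon^{1/3}=(\sqrt n)^{2/3}(\epsilon n^2)^{1/3}$.

**Case 1: $\epsilon n^{3/2}\le c_2$.** Here $\Psi\le C\sqrt n$. Lemmas 10 and 13 give

$$\mathrm{Reg}_n\ge c\sqrt n-C\big(c_2\sqrt n+\sqrt{c_2}\,n^{1/4}\big),$$

which suffices for small $c_2$.

**Case 2: $L\ge L_0$.** Here $\Psi\le C(n\epsilon^{1/3}+L^{1/3}/\epsilon)$. Put $E=n\sqrt\epsilon+\epsilon^{-1}\sqrt{\log(2+L)}$. By (4) and Lemma 13,

$$\mathbb ES_n\le n\rho^*-cn\epsilon^{1/3}+CE.$$

If $L\le\epsilon^{-1/2}$, then $L^{2/3}\sqrt\epsilon\le\epsilon^{1/6}$. For large $L_0$ and small $\epsilon_0$, Lemma 9 gives $\mathbb ES_n^*\ge n\rho^*+c_*L^{1/3}/(2\epsilon)$.

If $L>\epsilon^{-1/2}$, then $L^{1/3}/\epsilon\le n\epsilon^{1/3}$. Applying (4) to the $\rho^*$-greedy sequence gives $\mathbb ES_n^*\ge n\rho^*-CE$.

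Either way, $\mathrm{Reg}_n\ge c(n\epsilon^{1/3}+L^{1/3}/\epsilon)-CE$. The error is absorbed for large $L_0$ and small $\epsilon_0$.

**Case 3: $\epsilon n^{3/2}>c_2$ and $L<L_0$.** Here $\Psi\le C\epsilon n^2$. Let $N=\min\{n,\lfloor\lambda_0/\epsilon\rfloor\}$, so that $N\ge cn$ and $N\sqrt\epsilon\ge c\epsilon^{-1/6}$.

The benchmark may copy the first $n-N$ queries and then continue optimally. By (6), with probability at least $c$, we have $\|f_\tau-tp\|\le\gamma'$ for all $\tau\in[0,n]$. In particular, this bound holds at the stopping time $\tau_{n-N}$ with probability at least $c$.

Apply Lemma 14 from that time, using the strong Markov property. For small $\epsilon_0$, its first term dominates its second. Hence $\mathrm{Reg}_n\ge c\epsilon N^2\ge c\epsilon n^2$. ∎

## D Proof of Theorems 4, 5, and 6

*Proof of Theorem 4.* For $2/3<\alpha<1$, the hypotheses of the second part of Lemma 9 hold. Moreover, $\tilde O(n\epsilon^{1/3}+1/\epsilon)=o(L^{1/3}/\epsilon)$. By (4), every causal sequence has $\mathbb ES_n\le n\rho^*+o(L^{1/3}/\epsilon)$. By Lemma 12, PTV has $\mathbb ES_n\ge n\rho^*-o(L^{1/3}/\epsilon)$. Subtract these bounds from the expansion of $\mathbb ES_n^*$ in Lemma 9. ∎

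*Proof of Theorem 5.* The claim on PTV is Lemma 12. For the other claim, define

$$V(g)=\min_x\big(\Delta_g(x)+\Delta_{I_{\rho^*}g}(x)\big).$$

This functional is nonnegative and Lipschitz in the sup norm.

The function $g=\rho^*+1+p$ has the unique maximizer $x_0$. This point does not maximize $I_{\rho^*}g$, whose gradient there is $\nabla(1/t)(x_0)\ne0$. Thus $V(g)>0$, and (6) gives $\mathbb EV(f_0)>0$.

By (11), every sequence satisfies

$$R_n+\sum_i\Delta_i^{\rho^*}\ge\sum_it(x_i)V(f_{\tau_i})\ge\int_0^{\underline tn}V(f_\tau)\,d\tau-C\mathcal E.$$

Taking expectations and substituting into (4) gives

$$\mathbb ES_n\le n\rho^*-cn+\mathbb ER_n+Cn\Big(\sqrt\epsilon+\frac{\sqrt{\log(2+L)}}L\Big).$$

The last term is at most $cn/2$ for small $\epsilon_0$ and large $L_0$. ∎

*Proof of Theorem 6.* At most $n=\lceil T/\underline t\rceil$ queries finish by time $T$, and the last of them finishes in $(T-1,T]$. By (3) with $\rho=0$, the reward of any sequence is

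$$\int_0^TH_0(f_\tau)\,d\tau-\sum_{i:\tau_i\le T}t(x_i)\Delta_i^0+O\Big(\mathcal E+\sup_{T-1\le\tau\le T}\|f_\tau\|_\infty\Big).$$

The integral is now the same for all sequences. The gaps are nonnegative, and their sum is $O(\mathcal E)$ for the $0$-greedy sequence. The expected regret therefore equals

$$\mathbb E\sum_{i:\tau_i\le T}t(x_i)\Delta_i^0+O(1+T\sqrt\epsilon).$$

For large $T$ and small $\epsilon$, Lemma 13 bounds this below by $c(\sqrt T+T\epsilon^{1/3})$. Lemma 11 with $\rho'=\rho=0$, summed over at most $2n/W$ blocks, gives the matching upper bound. ∎
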